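# A Square Law for the Inverse Stability of Deep Random ReLU-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse stability of a ReLU network is commonly assessed through the singular values of its linearizations. We determine what this diagnostic captures, and what it misses, for Gaussian networks of large input dimension $d$, depth $L$ and width $m\gg d\log L$. Put $\tau=dL/m$. Up to factors polynomial in $L$ and subexponential in $\tau$, the smallest singular value is $e^{-\tau}$ on every linear region. At a prescribed input, this is also the strongest contraction among perturbations of arbitrary size. The global lower Lipschitz constant, however, is $e^{-2\tau}$. Passing between linear regions therefore squares the condition number.

## 1 Introduction

A network can be injective and still map very different inputs to almost the same features. Such perturbations limit what can be reconstructed from the features, and they reveal which changes of the input a model ignores. For a network $F$ they are measured by
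$$
s(x_0)=\inf_{x\ne x_0}\frac{\|F(x)-F(x_0)\|}{\|x-x_0\|}\quad\text{(at a data point)},\qquad s=\inf_{x_0}s(x_0)\quad\text{(globally)}.
$$
The number $1/s$ is the Lipschitz constant of the inverse.

Behrmann, Dittmer, Fernsel and Maaß [1] approached this problem through the matrices $A_P$ that represent $F$ on its linear regions $P$. They gave qualitative bounds and observed that the small singular values decay with depth. Their work leaves open the rate of this decay. It also names, as a direction for future work, the effect of perturbations that move between regions.

We answer both questions for networks at the standard Gaussian initialization. The linearization predicts the correct exponential rate for $s(x_0)$, but only half of the rate for $s$. This remains so even if all linear regions are inspected.

### 1.1 Related Work and Contributions

Injectivity of one layer is characterized in [2, 3], and its threshold for Gaussian weights is studied in [4, 5]. Bounds for a few layers are given in [6]. For one layer, $s$ agrees up to an absolute constant with the smallest singular value over all regions [7]; see also [8]. We show that this agreement fails exponentially with depth.

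For deep Gaussian networks, the uniform recovery guarantees in [9, 10] use widths that exceed $d$ by a factor at least polynomial in $L$. Recovery through a bottleneck followed by wider layers is treated in [11], and forward Lipschitz constants in [12, 13]. To our knowledge, the size of $s$ has not been determined when the depth exceeds $m/d$.

We use several earlier ideas. Singular values of Gaussian products are classically analyzed through products of chi variables [14, 15]. Jacobians of random ReLU networks at one fixed input are studied in [16, 17]. Lemma 1 combines the sign symmetry used in [16] with the counting argument of Wendel and Cover [18]; related region counts appear in [19]. The arc-cosine kernel and its iteration are from [20]. Tracking angles by martingales and activation patterns by nets follows the approach of [12, 13].

The results of this paper are the following.

- We determine the exponential rate of every singular value, simultaneously on all linear regions. Orthogonal weights halve this rate. (See Section 2.)
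- We determine the exponential rates of $s(x_0)$ and $s$, and find that they differ by a factor of two. The logarithm of the condition number has order $dL/m+\log L$. (See Section 3.)

### 1.2 Notation

- **Network:** $F^0(x)=x\in\mathbb R^d$, $F^l(x)=\operatorname{ReLU}(A^lF^{l-1}(x))\in\mathbb R^m$, and $F=F^L$.
- **Weights:** $A^l=\sqrt{2/m}\,G^l$, where all entries of the $G^l$ are independent standard Gaussians. The rows of the matrix $G^l$ under discussion are $g_i$.
- **Regions:** a region $P$ is a nonempty set of inputs defined by prescribing strict signs for all pre-activations. On $P$ we have $F(x)=A_Px$.
- **Conditioning:** $\sigma_1\ge\sigma_2\ge\dots$ are singular values, and $\operatorname{cond}(F)=\operatorname{Lip}(F)/s$.
- **Parameters:** $\alpha=m/d$, $\tau=dL/m$ and $H=\log(\alpha L)$.

The restriction to the rows in $I$ is written $A|_I$. Positive constants $c,C$ are absolute, while $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. They may change from line to line. Our theorems use the hypothesis and error term
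$$
d\ge C_\varepsilon,\quad L\ge2,\quad m\ge C_\varepsilon d\log L,\qquad\qquad \mathcal E=\varepsilon\tau+C_\varepsilon\log L. \tag{1}
$$

## 2 Stability inside Linear Regions

### 2.1 Theoretical Analysis

The activation pattern of a region depends on the weights. The first lemma removes this dependence at a cost that is only polynomial in $L$. Let
$$
\mathsf J^b=D^bA^b\cdots D^1A^1,
$$
where the $D^l$ are diagonal matrices of fair $0/1$ coins, independent of each other and of the weights.

**Lemma 1 (Sign symmetry).** *Let $f\ge0$ be a measurable function of a matrix, invariant under sign changes of rows. Then*
$$
\mathbb E\sum_P f(A_P)\le 2(e\alpha L)^d\;\mathbb E f(\mathsf J^L).
$$
*If the sum is restricted to the region containing a fixed input, the factor $2(e\alpha L)^d$ can be replaced by $1$.*

A layer keeps about $m/2$ rows. It therefore multiplies the distance from the origin to a fixed $j$-dimensional affine subspace by about $(1-2j/m)^{1/2}\approx e^{-j/m}$. Together with Lemma 1, this gives the whole spectrum.

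**Theorem 2 (Singular values on all regions).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, under (1), the following holds with probability at least $1-\varepsilon$. The union of the regions is dense, and*
$$
\Big|\log\sigma_k(A_P)+\frac{kL}{m}\Big|\le\mathcal E\qquad\text{for all regions }P\text{ and all }k\le d.
$$

**Remark 3 (Orthogonal weights).** Let the $A^l$ instead be $\sqrt2$ times independent Haar orthogonal matrices, using the first $d$ columns for $l=1$. Then Theorem 2 holds with $kL/(2m)$ in place of $kL/m$.

The proofs are in Appendix A1.

### 2.2 Interpretation

At the exponential scale, all regions have the same spectrum, with smallest singular value $e^{-\tau}$. Sampling more regions therefore reveals no further instability. Remark 3 quantifies the observation in [1] that orthogonal weights do not prevent decay: for Haar weights, they halve its rate.

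## 3 Stability across Linear Regions

### 3.1 Theoretical Analysis

We now allow the two inputs to lie in different regions. The following is our main result.

**Theorem 4 (Square law).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Assume (1) and fix $x_0\ne0$. With probability at least $1-\varepsilon$, the network $F$ is injective and*

**i)** $\;|\log s(x_0)+\tau|\le\mathcal E$,

**ii)** $\;|\log s+2\tau|\le\mathcal E$.

The two rates come from a dimension count. For $x$ in a region, the secants $F(x)-F(x_0)$ lie in a subspace of dimension at most $d+1$. When both endpoints vary over regions, the dimension can be $2d$. The next lemma turns this count into a lower bound, even though the secants do not evolve linearly.

**Lemma 5 (Contraction in a block).** *There is an absolute constant $C$ with the following property. Let $K\ge C$, $d\ge K$ and $\alpha\ge CKH$. Let $\Psi:\mathbb R^m\to\mathbb R^m$ consist of $b\le\min(L,K\alpha H)$ Gaussian ReLU layers. Fix subspaces $V,V'$ of dimension at most $d$, and put $j=\dim V+\dim V'$. With probability at least $1-e^{-10dH}$,*
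$$
\|\Psi(p)-\Psi(p')\|\ge \exp\Big(-\frac{jb}{m}-CK^{3/4}H\Big)\|p-p'\|
$$
*for all nonzero $p\in V$ and $p'\in V'$ with nonnegative entries.*

For the upper bound we must show that the additional dimensions are really used. A *corner* is an input $x\neq0$ at which a set $I$ of $d-1$ first-layer pre-activations vanishes, the rows of $A^1|_I$ are independent, and no other pre-activation vanishes. Let $D$ be the first-layer activation matrix at $x$, with the value $1/2$ on $I$. Let $B$ be the Jacobian of layers $2,\dots,L$ at $F^1(x)$.

**Lemma 6 (Secants at a corner).** *Let $u\in\mathbb R^d$ and $y\in\mathbb R^I\subset\mathbb R^m$ satisfy $|y_i|\le\frac12|(A^1u)_i|$ for $i\in I$. Then there are $t>0$ and $x',x''$ arbitrarily close to $x$ such that*
$$
x'-x''=tu,\qquad F(x')-F(x'')=tB(DA^1u+y).
$$

These secants have $2d-1$ degrees of freedom, and the later layers act linearly on them. They form a thin cone, however, so a given corner is unlikely to offer a strongly contracted direction. A second moment argument over all corners shows that some corner does.

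**Proposition 7 (Unstable corners).** *If $d\ge C_\varepsilon$, $\alpha\ge C_\varepsilon H$ and $\tau\ge1$, then with probability at least $1-\varepsilon$ there is a corner whose every neighborhood contains $x'\ne x''$ with*
$$
\|F(x')-F(x'')\|\le \exp\big(-(2-\varepsilon)\tau+C_\varepsilon H\big)\|x'-x''\|.
$$

**Corollary 8 (Condition number).**

**i)** *If $d\to\infty$ and $\log L\ll m/d\ll L/\log L$, then, with $o(1)$ understood in probability,*
$$
\operatorname{cond}(F)=e^{(2+o(1))dL/m}=\Big(\max_P\frac{\sigma_1(A_P)}{\sigma_d(A_P)}\Big)^{2+o(1)}.
$$

**ii)** *If $d,L\ge C$ and $m\ge Cd\log L$, then with probability at least $0.9$,*
$$
c\,(\tau+\log L)\le\log\operatorname{cond}(F)\le C(\tau+\log L).
$$

The proofs are in Appendices A2–A4.

### 3.2 Interpretation

**Data points versus worst case.** For an input chosen independently of the weights, large perturbations are no worse than infinitesimal ones at the exponential scale. The extra factor $e^{-\tau}$ requires both inputs to be adapted to the network. They can nevertheless be arbitrarily close to each other.

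**Injectivity versus stability.** Width $Cd\log L$ already gives injectivity. In this range, a condition number polynomial in $L$ requires width of order $dL/\log L$, and this order also suffices.

## 4 Conclusion and Outlook

For deep Gaussian ReLU networks, the parameter $dL/m$ governs the exponential instability of the inverse. Singular values describe this instability correctly at a prescribed input. Globally, crossing region boundaries doubles the exponent.

We have not determined the factors polynomial in $L$, and we do not treat fixed $m/d$ with $L\to\infty$. The results concern bias-free networks at initialization. For trained networks, Lemma 6 suggests a stronger diagnostic than the singular values of the $A_P$: search for corners, and let their vanishing neurons have fractional activations.

## References

[1] J. Behrmann, S. Dittmer, P. Fernsel, P. Maaß. Analysis of invariance and robustness via invertibility of ReLU-networks. arXiv:1806.09730.

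[2] J. Bruna, A. Szlam, Y. LeCun. Signal recovery from pooling representations. ICML, 2014.

[3] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. JMLR 23, 2022.

[4] A. Maillard, A. Bandeira, D. Belius, I. Dokmanić, S. Nakajima. Injectivity of ReLU networks: perspectives from statistical physics. Appl. Comput. Harmon. Anal. 76, 2025.

[5] X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.

[6] M. Stojnic. Deep ReLU networks – injectivity capacity upper bounds. arXiv:2412.19677.

[7] D. Freeman, D. Haider. Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval. 2025.

[8] Y. Xia, H. Zhou. The optimal condition number for ReLU function. arXiv:2504.12194.

[9] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.

[10] J. Cocola. Signal recovery with non-expansive generative network priors. NeurIPS, 2022.

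[11] The information cost of depth in random ReLU networks. arXiv:2612.30696.

[12] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.

[13] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[14] C. Newman. The distribution of Lyapunov exponents: exact results for random matrices. Comm. Math. Phys. 103, 1986.

[15] B. Hanin, G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. Geom. Funct. Anal. 31, 2021.

[16] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys. 376, 2020.

[17] J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS, 2017.

[18] J. Wendel. A problem in geometric probability. Math. Scand. 11, 1962. T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14, 1965.

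[19] B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.

[20] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.

[21] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[22] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 1967.

[23] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. 1317, 1988. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.

## A1 Proofs for Section 2

We first prove Theorems 2 and 4 under $\alpha\ge C_\varepsilon H$, with error $\varepsilon\tau+C_\varepsilon H$. Appendix A4 converts this to (1). We freely use Bernstein's inequality, Gaussian concentration, volumetric nets and the usual bounds on singular values of Gaussian matrices [21].

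**Proof** (Lemma 1). Fix a pattern $(D^l)$ and put $Z^l=A^lD^{l-1}A^{l-1}\cdots D^1A^1$. The pattern defines a region exactly when some input gives the $mL$ rows of the $Z^l$ the prescribed strict signs.

For diagonal sign matrices $S^l$, with $S^0=\mathrm{Id}$, replace $A^l$ by $S^lA^lS^{l-1}$. This preserves the law of the weights and replaces $Z^l$ by $S^lZ^l$. In particular, it preserves $f(D^LZ^L)$.

A family of $mL$ linear forms on $\mathbb R^d$ realizes at most $2(e\alpha L)^d$ strict sign vectors [18]. Hence at most that many of the $2^{mL}$ choices of $(S^l)$ make the region nonempty. At most one makes it contain a fixed input. Average over $(S^l)$ and sum over $(D^l)$. $\square$

**Fluctuations.** Statements about one layer are conditional on the preceding layers. We say that a statement holds *typically* if it fails with probability at most $Ce^{-cm}$. Arguments along a sequence of layers are stopped at the first such failure.

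A *fluctuation* is a random variable $\zeta$ with
$$
|\zeta|\le C,\qquad |\mathbb E\zeta|\le C/m,\qquad \mathbb P(|\zeta|>t)\le Ce^{-cmt^2}.
$$
The maximal inequality for subgaussian martingales gives, with probability at least $1-2e^{-q}$,
$$
\max_{n\le b}\Big|\sum_{l\le n}\zeta_l\Big|\le C\big(b/m+\sqrt{bq/m}\big). \tag{2}
$$
Suppose that $c\le\mathbb EY\le C$ and $\mathbb P(|Y-\mathbb EY|>t)\le Ce^{-cm\min(t,t^2)}$. Then $\log(Y/\mathbb EY)$ typically equals a fluctuation. To see this, clip $Y/\mathbb EY$ to $[1/2,2]$ and expand the logarithm to second order.

**One layer.** Let $\mathcal A$ be an affine subspace of dimension $j\le4d$ that misses the origin. Fix $T\subset[m]$ with $|T|\le Cd$. Let $S$ contain each index outside $T$ with probability $1/2$, independently of the others and of the matrices $g_ig_i^\top$. Put
$$
X=\operatorname{dist}(0,\mathcal A)^{-2}\min_{v\in\mathcal A}\sum_{i\in S}\langle g_i,v\rangle^2 .
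$$
Given $S$, this is the squared distance from a standard Gaussian vector in $\mathbb R^S$ to the span of $j$ independent ones. Thus $X\sim\chi^2_{(|S|-j)_+}$, and typically
$$
\tfrac12\log(2X/m)=-j/m+O(|T|/m+\alpha^{-2})+\zeta. \tag{3}
$$

**Proof** (Theorem 2). Consider $\mathsf J^b$ with $b\le L$ and input dimension at most $4d$. Let $E$ and $E'$ be fixed input subspaces of dimensions $k$ and $k-1$. Let $\xi$ and $\xi'$ range over $1/2$-nets of the unit spheres of $E$ and $E'^\perp$. The min-max principle and approximation by a matrix of rank $k-1$ give
$$
\tfrac12\min_\xi\operatorname{dist}\big(0,\mathsf J^b\{v\in E:\langle\xi,v\rangle=1\}\big)
\le\sigma_k(\mathsf J^b)\le
2\max_{\xi'}\operatorname{dist}\big(0,\mathsf J^b(\xi'+E')\big).
$$
Each distance is a product of $b$ factors $\sqrt{2X/m}$, with $j=k-1$ and $T=\emptyset$. The nets have at most $5^{4d}$ points. Apply (2) and (3) with $q=30dH$. With probability at least $1-e^{-15dH}$, for all $k$,
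$$
\Big|\log\sigma_k(\mathsf J^b)+\frac{kb}m\Big|\le C\Big(1+\frac bm+\frac b{\alpha^2}+\sqrt{\frac{bH}\alpha}\Big). \tag{4}
$$
The factor in Lemma 1 is at most $e^{2dH}$. Hence, for input dimension at most $d$, with probability at least $1-e^{-12dH}$ the bound (4) holds on every region of every $F^b$, $b\le L$.

On this event all these Jacobians have full column rank. Almost surely, the next pre-activations are then nonzero linear forms on each region. Density follows by induction. For $b=L$, the right side of (4) is at most $\varepsilon\tau+C_\varepsilon H$. $\square$

**Proof** (Remark 3). Lemma 1 is unchanged. A Haar frame is the Gram–Schmidt orthonormalization of a Gaussian frame. The factor $2X/m$ is therefore replaced by $2X/(X+X')$, where, given $S$, the variable $X'\sim\chi^2_{m-|S|}$ is independent of $X$. This factor has the same concentration, and its mean is $(m-2j)/(m-j)+O(e^{-cm})$. The leading term of (3) becomes $-j/(2m)$. $\square$

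## A2 Proofs for Section 3: Contraction in a Block

**Angles.** For unit vectors $a,a'$ at angle $\theta$, put $a_+=\operatorname{ReLU}(Aa)$ and $a_+'=\operatorname{ReLU}(Aa')$. Then $\mathbb E\langle a_+,a_+'\rangle=\psi(\cos\theta)$, where [20]
$$
\psi(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad \psi'(\cos\theta)=1-\frac\theta\pi .
$$
Integrating $\psi'$ gives
$$
1-\frac\theta\pi\le\frac{1-\psi(\cos\theta)}{1-\cos\theta}\le1-c\theta. \tag{5}
$$
Assume $0<\theta\le\pi/2$ and put $\vartheta=\|a-a'\|$. The distance $\vartheta_+$ between the normalized outputs satisfies
$$
\vartheta_+^2=\frac{\|a_+-a_+'\|^2-(\|a_+\|-\|a_+'\|)^2}{\|a_+\|\|a_+'\|}.
$$
Each of
$$
\|a_+\|^2,\qquad \|a_+'\|^2,\qquad \|a_+-a_+'\|^2/\vartheta^2,\qquad(\|a_+\|^2-\|a_+'\|^2)/\vartheta
$$
is an average of $m$ independent, uniformly subexponential variables. Their means are $1$, $1$, the ratio in (5), and $0$. Thus, typically,
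$$
\vartheta_+\le\vartheta\,e^{-c\vartheta+\zeta}. \tag{6}
$$
For $0<\nu<1$, outside probability $Ce^{-c\nu^2m}$, we also have
$$
\big|\log\|a_+\|-\log\|a_+'\|\big|\le\nu\vartheta,\qquad
\frac1{\vartheta_+}\le(1+\nu)\Big(\frac1\vartheta+C\Big). \tag{7}
$$

Follow a fixed pair through $b\le L$ layers. Its angle stays at most $\pi/2$, since features are nonnegative. With $\omega=\vartheta/(\vartheta+1/L)$, inequality (6) gives
$$
\log(\vartheta_++1/L)-\log(\vartheta+1/L)\le\omega(e^\zeta-1)-c(\vartheta-1/L).
$$
The first term on the right is a fluctuation. Summing and using (2), outside probability $2e^{-q}+CLe^{-cm}$,
$$
\sum_{l<b}\vartheta_l\le C\big(\log(2L)+b/m+\sqrt{bq/m}\big). \tag{8}
$$

**Proof** (Lemma 5). Put $\Delta=\sqrt K H$. The union bounds below have at most $e^{Cd\Delta}$ terms. We take $q$ to be a sufficiently large absolute multiple of $d\Delta$. The right sides of (2) and (8) are then at most $CK^{3/4}H$. Since $\alpha\ge CKH$, these union bounds also cover all atypical events and all failures of (7) with $\nu=cK^{-1/4}$.

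*Step 1: Reference points.* By (4) and Lemma 1, every initial part of $\Psi$ is $e^{C_1\Delta}$-Lipschitz on $V$ and on $V'$, outside probability $2e^{-12dH}$. Fix a nonnegative unit vector $a^*$. By (2), used here with $q=12dH$, its images have norm at least $e^{-C_1\Delta}$.

Choose nets of accuracy $e^{-(2C_1+3)\Delta}$ in the sets of nonnegative unit vectors of $V$ and $V'$. For a net point $a$, write $a_l$ for its image after $l$ layers. Apply (7) and (8) to the pair $(a,a^*)$. Their logarithmic norms differ by at most $C\nu K^{3/4}H\le\Delta$, so $\|a_l\|\ge e^{-(C_1+1)\Delta}$. Every nonnegative unit vector $p$ in $V$ or $V'$ therefore has a net point $a$ with
$$
\|p_l-a_l\|\le e^{-2\Delta}\|a_l\|\qquad(l\le b).
$$

*Step 2: Few activations differ.* Put $\beta=e^{-\Delta-H}$. A neuron can have different states for $p$ and $a$ only if
$$
|\langle g_i,a_l\rangle|\le\beta\|a_l\|\qquad\text{or}\qquad|\langle g_i,p_l-a_l\rangle|\ge\beta\|a_l\|.
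$$
Typically $\|G^l\|\le3\sqrt m$, so the whole block has at most $9mb\,e^{-4\Delta}/\beta^2\le d$ neurons of the second kind.

For fixed $a$, the number of the first kind is dominated by $\operatorname{Bin}(mb,\beta)$. It reaches $t\ge3d$ with probability at most $(emb\beta/t)^t\le e^{-t\Delta}$. Taking $t=Cd$ makes this bound simultaneous over the nets.

Consequently, the activation patterns of any pair $(p,p')$ are obtained from those of a pair $(a,a')$ of net points by overwriting at most $Cd$ entries in the whole block. There are at most $e^{CdH}$ ways to choose the positions and their new values.

*Step 3: A recursion for distances.* Fix $(a,a')$, such an overwriting rule, and a point $\xi$ in a $1/2$-net of the unit sphere of $V+V'$. Let $T_l$ be the set of positions overwritten in layer $l$. Let $J_l,J_l'$ be the matrix products defined by the two resulting patterns. They depend only on the first $l$ layers. Set
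$$
\mathcal A_l=\{J_lp-J_l'p':\ p\in V,\ p'\in V',\ \langle\xi,p-p'\rangle=1\},\qquad \delta_l=\operatorname{dist}(0,\mathcal A_l).
$$
These affine spaces have dimension less than $j$, and $\delta_0=1$.

Condition on the first $l-1$ layers and define
$$
S=\{i\notin T_l:\langle g_i,a_{l-1}\rangle>0\},\qquad S_0=\{i\in S:\langle g_i,a'_{l-1}\rangle>0\}.
$$
Let $X$ and $Y$ be the minima over $v\in\mathcal A_{l-1}/\delta_{l-1}$ of $\sum\langle g_i,v\rangle^2$, summed over $S$ and $S_0$ respectively. On $S_0$ both patterns are active, so the layer acts linearly on the difference there. Hence
$$
\delta_l^2\ge(2Y/m)\,\delta_{l-1}^2 .
$$
By the symmetry $g_i\mapsto-g_i$, formula (3) applies to $X$. It remains to compare $Y$ with $X$.

Each index outside $T_l$ belongs to $S_0$ with probability at least $1/4$. Bernstein's inequality and a net show that typically $\sum_{S_0}\langle g_i,v\rangle^2\ge cm\|v\|^2$ on the linear span of $\mathcal A_{l-1}$. Typically also $X\le m$. Then $Y\ge cm$, and the minimizer $v^*$ for $Y$ has norm at most $C$. Using $v^*$ as a competitor for $X$ gives
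$$
\log Y\ge\log X-\frac{X-Y}{Y}\ge\log X-\frac{CZ_l}{m},\qquad
Z_l=\sum_{i\in S\setminus S_0}\Big\langle g_i,\frac{v^*}{\|v^*\|}\Big\rangle^2 .
$$

Condition further on $S_0$ and its rows, which determine $v^*$. The other rows remain independent. Each falls into the wedge defining $S\setminus S_0$ with probability at most $C\vartheta_{l-1}$. Given that it does, its contribution is dominated by a $\chi_3^2$ variable, because the wedge constrains only a planar angle. Therefore
$$
\mathbb E\big[e^{Z_l/4}\mid\text{first }l-1\text{ layers}\big]\le e^{Cm\vartheta_{l-1}}.
$$
The corresponding supermartingale gives $\sum_l Z_l\le Cm\sum_l\vartheta_{l-1}+4q$ outside probability $e^{-q}$.

Combining this with (2), (3), (8) and $\sum_l|T_l|\le Cd$, we obtain
$$
\log\delta_b\ge-jb/m-CK^{3/4}H.
$$
Take the union bound over $a,a',\xi$ and the overwriting rule. For an actual pair, choose the rule from Step 2 and a net point with $\langle\xi,p-p'\rangle\ge\frac12\|p-p'\|$. This proves the lemma. $\square$

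## A3 Proofs for Section 3: Unstable Corners

**Proof** (Lemma 6). As $z_i$ varies, $\operatorname{ReLU}(z_i)-\operatorname{ReLU}(z_i-(A^1u)_i)$ takes every value between $0$ and $(A^1u)_i$. Choose $z_i$ so that this value is $\frac12(A^1u)_i+y_i$. Solve $A^1|_Ih=z$, and take $x'=x+th$ and $x''=x'-tu$. For small $t$, no other neuron changes its state. $\square$

We turn to Proposition 7. Let $\varepsilon$ be small; it suffices to prove the statement with $C\varepsilon$ in place of $\varepsilon$. In this appendix, $o(1)$ denotes a quantity that is arbitrarily small once $d$ and $\alpha/H$ are large in terms of $\varepsilon$. Put
$$
k=\lfloor(2-5\varepsilon)d\rfloor,\qquad L_0=\lceil1/(\varepsilon r_0)\rceil,
$$
where the small constant $r_0=r_0(\varepsilon)$ is chosen below. Since $L\ge\alpha$, we may assume $L>L_0+1$.

**A random corner.** Choose a uniformly random set $I$ of size $d-1$, and let $x$ be uniform among the two unit vectors in $\ker A^1|_I$. This is a corner with probability $1-o(1)$. Let $B_0$ be the Jacobian of layers $2,\dots,L_0$ at $F^1(x)$, and put
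$$
\mathcal T(u,y)=B_0(DA^1u+y),\qquad J=\mathcal T(\cdot,0),\qquad p=Jx=F^{L_0}(x).
$$
Call the sample *regular* if the singular values of $\mathcal T$ lie in $[1/2,2]$ and the rows of $A^1|_I$ have norms in $[\alpha^{-1/2},2\alpha^{-1/2}]$. For a regular sample, choose $w$ uniformly on the unit sphere of the $(d-1)$-dimensional space
$$
W=\operatorname{range}(J)\cap p^\perp .
$$
Primes denote a second, independent sample for the same network.

**Geometry of the first $L_0$ layers.** Consider one layer, fixed nonzero vectors $a,a'$ with activation matrices $D_a,D_{a'}$, and a fixed subspace of dimension at most $4d$. For any fixed accuracy, Bernstein's inequality and a net show that $\langle D_aAv,D_{a'}Av'\rangle$ approximates
$$
2\,\mathbb E\big[1_{\langle g,a\rangle>0}\,1_{\langle g,a'\rangle>0}\,\langle g,v\rangle\langle g,v'\rangle\big] \tag{9}
$$
uniformly over unit $v,v'$ in the subspace, outside probability exponentially small in $m$. For $a=a'$, expression (9) equals $\langle v,v'\rangle$. In general it is a continuous function of the Gram matrix of $a,a',v,v'$. We can therefore iterate the approximation through $L_0$ layers.

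In the first layer, condition on the rows in $I\cup I'$, which determine $x,x'$ up to the sampled signs. The submatrix of $A^1$ on these rows has arbitrarily small norm outside probability exponentially small in $m$. All other rows are independent of $x,x'$. In particular, a sample is regular with probability $1-o(1)$.

To identify the limit, let $\Phi$ be the infinite-width feature map of depth $L_0$. It is obtained by iterating $a\mapsto\sqrt2\operatorname{ReLU}(g(a))\in L^2$, with $g$ an isonormal Gaussian process. Its derivatives obey the recursion (9). Thus, to any accuracy depending only on $\varepsilon$, and outside probability $e^{-c_\varepsilon m}$,
$$
\text{the Gram matrix of }(J,J')\text{ approximates that of }(D\Phi(x),D\Phi(x'))\text{ in operator norm.} \tag{10}
$$
The same holds at each earlier layer.

**Lemma 9 (Two corners are nearly uncorrelated).** *Let $\Gamma$ be the Gram matrix of the projections of $w,w'$ onto $\{p,p'\}^\perp$, and put $\mathcal V=\sqrt{\det\Gamma}$. If $r_0$ is small enough and $c_\varepsilon\alpha^{-1/2}\le\eta\le1$, then*
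$$
\mathbb E\Big[1_{\text{both regular}}\,\min\{\mathcal V^{-k},(2/\eta)^k\}\Big]\le1+C\varepsilon^2+o(1).
$$

**Proof.** Events of probability at most $e^{-c_\varepsilon d\sqrt\alpha}$ contribute $o(1)$, because $(2/\eta)^k\le e^{C_\varepsilon d\log\alpha}$. We discard such events, and distinguish three ranges of the angle $r$ between $x$ and $x'$.

*Case 1: $r\ge r_0$.* Let $\psi_l$ be the $l$-th iterate of $\psi$, and put $f=\psi_{L_0}$ and $t=\cos r$. Then $\langle\Phi(x),\Phi(x')\rangle=f(t)$. The maps $D\Phi(x)$ are isometries, and $D\Phi(x)x=\Phi(x)$. For unit vectors $u\perp x$ and $u'\perp x'$, differentiation gives
$$
\begin{aligned}
\langle D\Phi(x)u,\Phi(x')\rangle&=f'(t)\langle u,x'\rangle,\\
\langle D\Phi(x)u,D\Phi(x')u'\rangle&=f'(t)\langle u,u'\rangle+f''(t)\langle u,x'\rangle\langle u',x\rangle,
\end{aligned}
$$
with the case $t=-1$ understood by continuity.

Iterating (5) gives $1-\psi_l\le C/l^2$. By convexity,
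$$
\psi_l'(t)\le\frac{1-\psi_l(t)}{1-t}\le\frac{C}{l^2(1-t)}.
$$
Hence $f'(t)\le C\varepsilon^2$. The Taylor coefficients of $\psi_l$ are nonnegative, so $(1-z)\psi_l''(z)\le2\psi_l'((1+z)/2)$ for $0\le z<1$. Write $f=\psi_{L_0-1}\circ\psi$ and take $z=\psi(t)$. Since $1-z\ge(1-t)/3$ and $(1-t^2)\psi''(t)\le1$, we obtain $(1-t^2)f''(t)\le C\varepsilon^2$.

Finally, the projection of $D\Phi(x)u$ onto $\operatorname{span}(\Phi(x),\Phi(x'))$ has squared norm at most
$$
\frac{f'(t)^2(1-t^2)}{1-f(t)^2}\le2f'(t)\le C\varepsilon^2 .
$$
The denominator is at least $c_\varepsilon$, so (10) transfers these estimates to the network.

Let $\lambda,\lambda'$ be the norms of the projections of $w,w'$ onto $\operatorname{span}(p,p')$, and put $\lambda''=|\langle w,w'\rangle|$. Each is the absolute value of a linear functional of norm at most $C\varepsilon$, applied to a uniform unit vector in dimension $d-1$. For $\lambda''$, condition on $w$ to see this. Moreover,
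$$
\det\Gamma\ge1-2(\lambda^2+\lambda'^2+\lambda''^2).
$$
Hölder's inequality and the subgaussianity of spherical coordinates now give
$$
\mathbb E_{w,w'}\mathcal V^{-k}\le\mathbb E_{w,w'}\,e^{4d(\lambda^2+\lambda'^2+\lambda''^2)}\le1+C\varepsilon^2 .
$$

*Two estimates for the remaining cases.* We have $\mathbb P(|I\cap I'|=j)\le\binom{d-1}{j}\alpha^{-j}$. Given the shared rows, $x,x'$ are independent and uniform on a sphere of dimension $d-1-j$. Summing over $j$ yields
$$
\mathbb P(r\le z)\le(z+1/\alpha)^{d-1}\qquad(z\le1). \tag{11}
$$
Next, write
$$
\mathcal V=\operatorname{dist}(w,\operatorname{span}(p,p'))\cdot\operatorname{dist}(w',\operatorname{span}(p,p',w)).
$$
Conditionally, each factor dominates the norm of $d-4$ coordinates of a uniform unit vector in $\mathbb R^{d-1}$. The beta integral therefore gives
$$
\mathbb E_{w,w'}\mathcal V^{-(d-5)}\le Cd^3. \tag{12}
$$
The remaining exponent satisfies $k-(d-5)\le(1-4\varepsilon)d$.

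*Case 2: $r\le\alpha^{-1/2}$.* By (11) and (12), the contribution is at most
$$
Cd^3\,(2\alpha^{-1/2})^{d-1}(C_\varepsilon\alpha^{1/2})^{(1-4\varepsilon)d}=o(1).
$$

*Case 3: $\alpha^{-1/2}<r<r_0$.* Let $a,a'$ be the normalized features of $x,x'$ at depth $L_0-1$, and let $\theta$ be their angle. Apply (7) with $\nu=1/L_0$. In the first layer, the rows in $I\cup I'$ change the four averages used there by an arbitrarily small amount. Outside probability $e^{-c_\varepsilon m}$ we get
$$
\theta\ge\frac{c}{1/r+L_0}\ge c\varepsilon r .
$$

In layer $L_0$, let $S=\{i:\langle g_i,a\rangle>0>\langle g_i,a'\rangle\}$. We claim that, for a fixed unit vector $v\perp a$,
$$
\operatorname{dist}\big((A^{L_0}v)|_S,\ \mathbb R\,(A^{L_0}a)|_S\big)\ge c\sqrt\theta \tag{13}
$$
outside probability $Ce^{-c\theta m}$. With this probability $|S|\ge c\theta m$. Group the rows of $G^{L_0}|_S$ into pairs. The squared distance in (13) is at least $2/m$ times the sum of the corresponding squared distances for the pairs.

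In the plane of $a,a'$, such a row has Gaussian radius $R$ and an independent angle $\phi$, uniform on $(0,\theta)$, with $\langle g,a\rangle=R\sin\phi$. Let $v_1$ and $v_2$ be the norms of the components of $v$ in this plane and orthogonal to it. The distance for a pair has the law of
$$
\left|v_1\frac{R_1R_2\sin(\phi_2-\phi_1)}{(R_1^2\sin^2\phi_1+R_2^2\sin^2\phi_2)^{1/2}}+v_2N\right|,
$$
with $N$ an independent standard Gaussian. The fraction has modulus at least $c$ when $R_1,R_2\in[1,2]$ and $|\phi_1-\phi_2|\ge\theta/2$. Thus each pair contributes at least $c$ with probability at least $c$, and Chernoff's inequality proves (13).

A net of size $(C/\theta)^d$ extends (13) to all unit $v\perp a$ in the range of the Jacobian at depth $L_0-1$. The union bound is valid because $\theta m\ge c\varepsilon d\sqrt\alpha$. By (10), it follows that $\operatorname{dist}(w|_S,\mathbb R\,p|_S)\ge c\sqrt\theta$ for every unit $w\in W$.

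The same holds for $w'$ on the set $S'$ obtained by exchanging $a$ and $a'$. The vectors $p',w'$ vanish on $S$, while $p,w$ vanish on $S'$. Projecting onto these two coordinate blocks and removing $p|_S$ and $p'|_{S'}$ gives
$$
\mathcal V\ge c\theta\ge c\varepsilon r.
$$
By (11) and (12), the range $z/2<r\le z$ contributes at most
$$
Cd^3(2z)^{d-1}(c\varepsilon z)^{-(1-4\varepsilon)d}\le(Cz^{3\varepsilon}/\varepsilon)^d .
$$
Here $C$ is absolute. Choose $r_0$ so that $Cr_0^{3\varepsilon}/\varepsilon\le1/2$. The sum over $z=r_0,r_0/2,\dots$ is then $o(1)$. $\square$

**Proof** (Proposition 7). Write $G=G^{L_0+1}$. The Jacobian of the last $L-L_0$ layers at $p$ has the form $MA^{L_0+1}$, where $M$ depends only on $Gp$ and the later weights. Let the rows of $\Xi\in\mathbb R^{k\times m}$ be the top $k$ right singular vectors of $M$. We look for a secant in the kernel of $\Xi G$.

Fix a large constant $\Lambda=\Lambda(\varepsilon)$, specified in Step 2, and put
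$$
\rho=\frac{\varepsilon^2}{4\Lambda\sqrt\alpha},\qquad\eta=\frac{\varepsilon\rho}6,\qquad
\mathcal X=1_{\text{regular}}\,(1+\eta^{-2})^{k/2}\exp\Big(-\frac{\|\Xi Gw\|^2}{2\eta^2}\Big).
$$

*Step 1: Second moment.* Since $w\perp p$, the vector $\Xi Gw$ is standard Gaussian given the first $L_0$ layers, the sample, the restriction of $G$ to $w^\perp$, and the later weights. For regular samples, $\mathcal X$ thus has conditional mean one.

For two samples, condition instead on the restriction of $G$ to $\operatorname{span}(p,p')$, and on all other layers. This determines $\Xi$ and $\Xi'$. The vector $(\Xi Gw,\Xi'Gw')$ is Gaussian, with some mean and covariance
$$
\Sigma=\begin{pmatrix}\Gamma_{11}\mathrm{Id}&\Gamma_{12}\Xi\Xi'^\top\\ \Gamma_{12}\Xi'\Xi^\top&\Gamma_{22}\mathrm{Id}\end{pmatrix}.
$$
A nonzero mean only decreases the Gaussian integral. Since $\|\Xi\Xi'^\top\|\le1$, the conditional expectation of $\mathcal X\mathcal X'$ is at most
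$$
(1+\eta^{-2})^k\det(\mathrm{Id}+\eta^{-2}\Sigma)^{-1/2}
\le\det\Big(\frac{\eta^2\mathrm{Id}+\Gamma}{1+\eta^2}\Big)^{-k/2}\le\mathcal V^{-k}.
$$
The last step uses concavity of $\log\det$ and $\det\Gamma\le1$. This bound holds whatever the dependence between $\Xi$ and $\Xi'$. We also have $\mathcal X'\le(2/\eta)^k$, so Lemma 9 gives
$$
\mathbb E\,\mathcal X\mathcal X'\le1+C\varepsilon^2+o(1). \tag{14}
$$

*Step 2: Good samples.* Weighting by $\mathcal X$ changes the conditional law of $\Xi Gw$ to $\mathcal N(0,\frac{\eta^2}{1+\eta^2}\mathrm{Id})$. On regular samples, it leaves the variables conditioned on at the start of Step 1 unchanged. We show that the following four properties hold together with weighted probability at least $1-C\varepsilon$. A sample with these properties is called *good*.

**(a)** $\|\Xi Gw\|\le2\eta\sqrt k$.

This follows from the weighted law just described.

**(b)** With $u=J^{-1}w$, the set $I_0=\{i\in I:|(A^1u)_i|\ge\varepsilon^2/\sqrt m\}$ omits at most $\varepsilon d$ indices of $I$.

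For $i\in I$, the functional $v\mapsto(A^1J^{-1}v)_i$ on $\operatorname{range}(J)$ vanishes at $p$. Its norm on $W$ is therefore at least $\frac12\alpha^{-1/2}$. Hence $\mathbb P(i\notin I_0)\le C\varepsilon^2$, and Markov's inequality gives (b).

**(c)** Let $U=\mathcal T(\mathbb R^d\times\mathbb R^{I_0})\cap\{p,w\}^\perp$ and
$$
\mathcal S=\big\{\mathcal T(h,y)\in U:\ |y_i|,\ |(A^1h)_i|\le\Lambda/\sqrt d\ \text{ for } i\in I_0\big\}.
$$
Let $\mathcal K$ be the intersection of $\mathcal S$ with the unit ball. Then $\Xi G\mathcal K$ contains the ball of radius $\varepsilon\sqrt d/2$ about the origin.

On (b), the dimension $n$ of $U$ is at least $(2-\varepsilon)d-3$, so $\sqrt n-\sqrt k\ge\varepsilon\sqrt d$. The set $\mathcal S$ is an intersection of at most $2d$ symmetric slabs, defined by functionals of norm at most $C$. By Šidák's inequality [22], the Gaussian measure of such an intersection is at least the product of the individual measures. For a standard Gaussian $g\in U$ and large $\Lambda$, this gives $\mathbb P(g\in\sqrt n\,\mathcal S)\ge e^{-\varepsilon^3d}$.

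Gaussian concentration now yields $\operatorname{dist}(g,\sqrt n\,\mathcal S)\le C\varepsilon^{3/2}\sqrt d$ with probability $1-o(1)$. Rescaling the nearest point shows that, with probability $1-o(1)$,
$$
\max_{v\in\mathcal K}\langle g,v\rangle\ge\sqrt n-C\varepsilon^{3/2}\sqrt d .
$$
The restriction of $\Xi G$ to $U$ is conditionally a standard Gaussian matrix. Gordon's inequality [23] gives, for an independent standard Gaussian $g'\in\mathbb R^k$,
$$
\mathbb P\Big(\min_{\|\xi\|=1}\max_{v\in\mathcal K}\langle\xi,\Xi Gv\rangle<t\Big)
\le2\,\mathbb P\Big(\max_{v\in\mathcal K}\langle g,v\rangle-\|g'\|\le t\Big).
$$
For $t=\varepsilon\sqrt d/2$, the right side is $o(1)$. Convexity of $\mathcal K$ gives (c).

**(d)** The point $x$ is a corner, and $\log\sigma_{k+1}(M)\le-(2-C\varepsilon)\tau+C_\varepsilon H$.

Given $p$, fix a matrix $R$ with $4d$ orthonormal columns in $p^\perp$. The Gaussian matrix $A^{L_0+1}R$ is independent of $M$. Projecting it onto the top $k+1$ right singular vectors of $M$ shows that, with probability $1-o(1)$,
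$$
\sigma_{k+1}(MA^{L_0+1}R)\ge c\,\alpha^{-1/2}\sigma_{k+1}(M).
$$
The matrix on the left is a Jacobian at a fixed input, restricted to a fixed $4d$-dimensional subspace. The fixed-input part of Lemma 1 holds in any input dimension, so (4) applies with $b=L-L_0$. This gives (d).

*Step 3: A good sample exists.* For a fixed network, let $\mathcal Z$ be the average of $\mathcal X1_{\text{good}}$ over the sample. Step 2 and (14) give $\mathbb E\mathcal Z\ge1-C\varepsilon$ and $\mathbb E\mathcal Z^2\le1+C\varepsilon$. Hence
$$
\mathbb P(\mathcal Z>0)\ge(\mathbb E\mathcal Z)^2/\mathbb E\mathcal Z^2\ge1-C\varepsilon.
$$

*Step 4: An exact secant.* Take a good sample. By (a) and (c), there is $v=\mathcal T(h,y)\in\rho\mathcal K$ with $\Xi G(w+v)=0$. For $i\in I_0$ we have
$$
|y_i|,\ |(A^1h)_i|\le\frac{\varepsilon^2}{4\sqrt m},
$$
while $y_i=0$ for the other indices. By (b), Lemma 6 applies to $(u+h,y)$.

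Moreover, $\|u+h\|\ge1/4$ and $\|w+v\|\le2$. The resulting difference quotient is at most
$$
8\,\|A^{L_0+1}\|\,\sigma_{k+1}(M).
$$
Since $\|A^{L_0+1}\|\le5$ with probability $1-o(1)$, property (d) completes the proof. $\square$

## A4 Proofs for Section 3: The Square Law

**Proof** (Theorem 4). We start with the lower bounds. By (4), all regions of the first layer have smallest singular value at least $c$. Let $D_t$ be its activation matrix along a generic segment from $x'$ to $x$. Then
$$
\langle F^1(x)-F^1(x'),A^1(x-x')\rangle=\int_0^1\|D_tA^1(x-x')\|^2\,dt\ge c\|x-x'\|^2 .
$$
As $\|A^1\|\le5$ typically, the first layer has lower Lipschitz constant at least $c$.

Split the remaining layers into at most $1+2\tau/(KH)$ blocks as in Lemma 5. By Lemma 1 and Markov's inequality, outside probability $Le^{-2dH}$ every $F^l$ has at most $e^{4dH}$ regions. At the start of each block, condition on the preceding layers. Apply Lemma 5 to every pair of ranges of their Jacobians. By density and continuity, outside probability $Ce^{-dH}$,
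$$
\log s\ge-2\tau-CK^{-1/4}\tau-CK^{3/4}H .
$$
In particular, $F$ is injective. Taking $V'=\operatorname{span}F^l(x_0)$ gives the same bound for $\log s(x_0)$, with $(d+1)L/m$ in place of $2\tau$. Choose $K=C\varepsilon^{-4}$.

For the upper bounds, $x_0$ lies in a region $P$ outside probability $L2^{-m}$. Then $s(x_0)\le\sigma_d(A_P)$, and Theorem 2 applies. The upper bound on $s$ is Proposition 7 if $\tau\ge1$. It follows from $s\le s(x_0)$ if $\tau<1$.

It remains to replace $H$ by $\log L$ in Theorems 2 and 4. With a larger constant, (1) implies the required inequality $\alpha\ge C_\varepsilon H$. Fix a large constant $C'_\varepsilon$.

- If $\alpha\le2C'_\varepsilon L$, then $H\le C_\varepsilon\log L$, and we are done.
- Otherwise, add Gaussian columns to $A^1$ until the input dimension is $\lfloor m/(C'_\varepsilon L)\rfloor$. The first case applies to the enlarged network, and its restriction $F$ satisfies $L^{-C_\varepsilon}\le s\le\operatorname{Lip}(F)\le L^{C_\varepsilon}$. Since $\tau\le1$, all assertions follow.

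For Remark 3, use further columns of the orthogonal matrix in the second case. The singular value bounds pass to the restriction, because each region of $F$ lies in a region of the enlarged network. $\square$

**Proof** (Corollary 8). We have $\operatorname{Lip}(F)=\max_P\sigma_1(A_P)$. Part i) and the upper bound in ii) therefore follow from Theorems 2 and 4.

For the lower bound in ii), fix $\varepsilon=1/100$. If $\tau\ge4C_\varepsilon\log L$, the two theorems give $\log\operatorname{cond}(F)\ge\tau$, which suffices.

Otherwise $L/m\le4C_\varepsilon(\log L)/d$. Fix $x\ne0$ and follow the nonnegative pair $F^1(x),F^1(-x)$. Use (2) and (8) with $q$ a large absolute constant. Some layer satisfies $\vartheta_l\le C(\log L+L/m)/L$. By (6), the later layers increase this by a factor at most $e^{C(1+L/m)}$. For large $d$ and $L$, the final value satisfies $\vartheta_L\le L^{-1/2}$.

Choose $\lambda>0$ with $\|F(-\lambda x)\|=\|F(x)\|$. Then
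$$
s\|x\|\le\|F(x)-F(-\lambda x)\|=\vartheta_L\|F(x)\|\le L^{-1/2}\operatorname{Lip}(F)\|x\|.
$$
Thus $\log\operatorname{cond}(F)\ge\frac12\log L\ge c(\tau+\log L)$. $\square$
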